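# Best attainable rates for circular local linear likelihood regression when the design density has a zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy circular local likelihood regression retains when the density of the covariate vanishes at a point. We study the local sine-linear estimator with the von Mises kernel and one global concentration parameter $\kappa$ exceeding a fixed constant. The target is nonconstant and twice continuously differentiable, and the design density is continuous with a single zero, of order $\gamma$. Rates refer to the design-weighted integrated squared error, in probability and up to logarithmic factors. On the link scale, the rate $n^{-4/5}$ is attainable if and only if $\gamma\le 17/3$ for Bernoulli and Poisson responses, $\gamma\le 8$ for normal responses, and $\gamma\le 17$ for gamma responses. For the mean of a Poisson or gamma response, the critical order is $4$. Beyond each critical order the best exponent is found exactly, even if $\kappa$ is chosen by an oracle. For normal responses and a continuous positive design density $f$, we also show that consistency breaks down sharply at $\kappa\sim 32(\min f)^2n^2/\log n$.

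*Keywords:* Circular data, Local likelihood, Lower bounds, Sparse design

## 1 Introduction

Directions are often observed very unevenly. For example, Cartwright's (1963) power-of-cosine density, used for the direction of ocean waves, is proportional to $(1-\cos\theta)^{\gamma/2}$ after a rotation. It has a zero of order $\gamma$ opposite its mode, and $\gamma$ is large when the directions are concentrated.

Di Marzio et al. (2009) introduced local sine-polynomials for regression on a circular covariate. Alonso-Pena et al. (2022) combined them with the local likelihood method of Fan et al. (1995, 1998). They proved asymptotic normality at points where the design density is positive, provided that $\kappa\to\infty$ and $n\kappa^{-1/2}\to\infty$. They also proposed selectors of a global concentration $\kappa$, and compared their integrated squared errors for normal, Bernoulli, Poisson and gamma responses. We ask how far the conditions on the design and on $\kappa$ can be pushed for an integrated error.

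Sparse design is a known difficulty for local least squares. Seifert and Gasser (1996) showed that compactly supported kernels give infinite unconditional variance. Hall and Marron (1997) showed that kernels such as the Gaussian avoid this problem under standard conditions. Local linear estimates are not universally consistent unless they are modified (Györfi et al., 2002, Ch. 5; Kohler, 2002). We borrow from this literature the idea of extrapolating a steep line through nearby points. The trouble caused by local samples containing only zeros is also well known (see Fan and Zhang, 2005).

The closest work is that of Hall et al. (1997), who analysed local linear least squares where the design density tends to zero and constructed location-dependent bandwidths. Gaïffas (2005) found pointwise minimax rates at such zeros. Schmidt-Hieber and Zamolodtchikov (2022) showed that kernel smoothing with a global bandwidth cannot match design-dependent local rates. Those local rates do not settle the present question, because our loss gives little weight to the sparse region. Indeed, one global concentration followed by a truncation attains $n^{-4/5}$, up to logarithms, for every design density (Proposition 1).

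Our main result gives the best rate of the untruncated sine-linear estimator with the von Mises kernel. The four likelihoods share the same pointwise rate, but their integrated rates differ. For a zero of order $\gamma=20$, the best exponents on the link scale are about $0.79$ (gamma), $0.72$ (normal) and $0.60$ (Bernoulli and Poisson). For a Poisson or gamma mean the exponent is about $0.19$. To our knowledge, neither the exponents nor the critical orders have been obtained before.

Section 2 states the main result, and Section 3 isolates the sources of error. Section 4 treats positive design densities, and Section 5 contains a discussion. Proofs are given in the Appendix.

## 2 Local likelihood estimation with a vanishing design density

Identify the circle with $\mathbb T=(-\pi,\pi]$, and reduce differences of angles to this interval. Let $\{(\Theta_i,Y_i)\}_{i=1}^n$ be a random sample in which $\Theta$ has density $f$ and law $F$. Write $\mu(\theta)=\mathbb E(Y\mid\Theta=\theta)=\Psi(g(\theta))$, where $\Psi$ is the inverse link.

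### 2.1 The estimator and the four likelihoods

The models are listed below. The log-likelihood $l$ is given up to terms and factors that do not affect the estimator, and $l'=\partial l/\partial\eta$.

| Model | $\Psi(\eta)$ | $l(\eta,y)$ | $l'(\eta,y)$ |
|---|---|---|---|
| (N) normal, fixed variance | $\eta$ | $y\eta-\eta^2/2$ | $y-\eta$ |
| (B) Bernoulli | $e^\eta/(1+e^\eta)$ | $y\eta-\log(1+e^\eta)$ | $y-\Psi(\eta)$ |
| (P) Poisson | $e^\eta$ | $y\eta-e^\eta$ | $y-e^\eta$ |
| (G) gamma, fixed shape | $e^\eta$ | $-ye^{-\eta}-\eta$ | $ye^{-\eta}-1$ |

For an evaluation point $\theta$, put
$$h=\kappa^{-1/2},\qquad u_i=\Theta_i-\theta,\qquad s_i=\sin u_i,\qquad w_i=e^{-\kappa(1-\cos u_i)}.$$
Note that $e^{-\kappa u_i^2/2}\le w_i\le e^{-\kappa u_i^2/5}$. Let $(\hat\beta_0,\hat\beta_1)$ maximize
$$\sum_{i=1}^n w_i\,l(\beta_0+\beta_1s_i,Y_i),\tag{1}$$
and set $\hat g_\kappa(\theta)=\hat\beta_0$ and $\hat\mu_\kappa=\Psi(\hat g_\kappa)$. The errors on the link and mean scales are
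$$R_g(\kappa)=\int_{\mathbb T}(\hat g_\kappa-g)^2f,\qquad R_\mu(\kappa)=\int_{\mathbb T}(\hat\mu_\kappa-\mu)^2f.$$
Under a uniform design, $R_g$ is proportional to the error reported by Alonso-Pena et al. (2022).

Throughout, $c$ and $C$ are positive constants that may depend on the model, $f$ and $g$. We write $a\lessapprox b$ for $a\le Cb\log^Cn$. "With high probability" means with probability tending to one.

### 2.2 Best attainable rates

**Table 1.** Critical orders and exponents.

| Error | Model | $\gamma^*$ | $\rho$ for $\gamma>\gamma^*$ | Limit as $\gamma\to\infty$ |
|---|---|---|---|---|
| $R_g$ | (G) | $17$ | $(3\gamma+5)/(4\gamma+2)$ | $3/4$ |
| $R_g=R_\mu$ | (N) | $8$ | $(2\gamma+4)/(3\gamma+1)$ | $2/3$ |
| $R_g$ | (B), (P) | $17/3$ | $(\gamma+5)/(2\gamma+2)$ | $1/2$ |
| $R_\mu$ | (P), (G) | $4$ | $4/(\gamma+1)$ | $0$ |
| $R_\mu$ | (B) | $\infty$ | none | $4/5$ |

**Theorem 1.** *Assume that the following conditions hold:*

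- *C1. $g$ is nonconstant and twice continuously differentiable on the circle;*
- *C2. $f$ is continuous on the circle and $c|\theta|^\gamma\le f(\theta)\le C|\theta|^\gamma$ on $\mathbb T$, for some $\gamma>0$.*

*Fix a row of Table 1 and let $R$ be its error. Take $\rho$ from the table if $\gamma>\gamma^*$, and $\rho=4/5$ otherwise. There are constants $C$ and $\kappa_0$ such that, with high probability:*

*(i) the concentration $\kappa_n=n^{\rho/2}/\log^{14}n$ satisfies $R(\kappa_n)\le n^{-\rho}\log^Cn$;*

*(ii) if $\gamma>\gamma^*$, then*
$$\inf_{\kappa\ge\kappa_0}R(\kappa)\ge n^{-\rho}\log^{-C}n.$$

The proof is given in Appendix D. The rate $n^{-4/5}$ is the classical optimum for twice differentiable targets (Stone, 1982).

*Remark 1.* The infimum in (ii) is taken after the sample is observed. The bound therefore covers cross-validation, the selectors of Alonso-Pena et al. (2022) and any other rule, whenever the selected value is at least $\kappa_0$. It is not caused by nonexistence of the estimator: with high probability, (1) has a unique maximizer for all $\theta$ and $\kappa$ (Appendix A).

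*Remark 2.* For models (P) and (G) with $\gamma>4$, the proof shows more. With high probability, $R_\mu(\kappa)\ge\exp\{(\log n)^2/4\}$ for all $\kappa\ge n^{2/(1+\gamma)}\log^9n$. At the customary order $\kappa\asymp n^{2/5}$, this error grows faster than every power of $n$.

The slow rates are a property of the estimator, not of the estimation problem.

**Proposition 1.** *Let $g$ be twice continuously differentiable and let $f$ be any density. In each of the four models, with high probability and simultaneously for all $\kappa\ge1$,*
$$\int_{\mathbb T}\min\{(\hat g_\kappa-g)^2,1\}\,f\le C\log^7n\left(\kappa^{-2}+\frac{\kappa^{1/2}}{n}\right).$$

The proof is given in Appendix B. Take $\kappa=n^{2/5}$ and truncate $\hat g_\kappa$ at $\pm\log\log n$. On both scales the pointwise error is then $\lessapprox\min\{|\hat g_\kappa-g|,1\}$, so both integrated errors are $\lessapprox n^{-4/5}$.

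## 3 Sources of error of the estimator

Let $\nu(A)$ be the number of design points in an arc $A$, and let $\xi_i=Y_i-\mu(\Theta_i)$. For a large constant $C_0$, let $\mathcal E$ be the event that the design points are distinct and that, for all $i$ and all arcs $A$:

- **E1.** $|Y_i|\le C_0\log n$, and in model (G) also $|\log Y_i|\le C_0\log n$.
- **E2.** $\big|\sum_{\Theta_i\in A}\xi_i\big|\le C_0\,\nu(A)^{1/2}\log n$.
- **E3.** $\nu(A)\le 2nF(A)+2\log^2n$. If $nF(A)\ge\log^2n$, then $\nu(A)\ge nF(A)/2$ and, in models (B) and (P), both responses $0$ and $1$ occur in $A$.
- **E4.** $|\nu(A)/n-F(A)|\le n^{-1/2}\log n$.

Appendix A shows that $\mathbb P(\mathcal E)\to1$. The next three lemmas hold on $\mathcal E$ for all large $n$, and are proved in Appendix C.

### 3.1 Bias

**Lemma 1.** *Under C1 and C2 there is $\kappa_0$ such that, for each fixed $a<2/5$,*
$$\min\{R_g(\kappa),R_\mu(\kappa)\}\ge c\kappa^{-2}\quad\text{for all }\kappa_0\le\kappa\le n^a.$$

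### 3.2 Sparse regions

Two configurations make the estimate large. Once present, they do so for every larger concentration.

**Lemma 2.** *There is a constant $C_1$ with the following property. Let $0<d\le1/20$ and $\kappa d^2\ge C_1\log n$. Suppose that $[x-10d,x+10d]$ contains exactly two observations, labelled 1 and 2.*

*(a) In models (B) and (P), suppose that $\Theta_1\in[x-2d,x-d]$, $\Theta_2\in[x+d,x+2d]$ and $Y_1=Y_2=0$. Then $\hat g_\kappa\le-\kappa d^2$ on $[x-d,x+d]$.*

*(b) In models (N), (P) and (G), let $n^{-2}/d\le\delta\le1/10$ and $z_i=\Psi^{-1}(Y_i)$. Suppose that*
$$\Theta_2\in[x-d,x],\quad \Theta_2-\Theta_1\in[\delta d,2\delta d],\quad |z_1|\le0.1,\quad 1\le z_2\le1.2.$$
*In (P) and (G), suppose also that $\kappa d^2\ge C_1/\delta$. Then $\hat g_\kappa\ge1/(4\delta)$ on $[\Theta_2+d,\Theta_2+2d]$.*

In model (P), the condition on the responses in (b) means $Y_1=1$ and $Y_2=3$. The next lemma bounds the effect of any configuration.

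**Lemma 3.** *Let $r\le1/10$ and $\Lambda=\kappa r^2\ge\log^2n$. Suppose that every arc $A\subset[\theta-5r,\theta+5r]$ of length $r/10$ has $nF(A)\ge\log^2n$. Suppose also that the design points within $3r$ of $\theta$ are at least $\Delta$ apart, where $n^{-2}\le\Delta\le r$. Then*
$$|\hat g_\kappa(\theta)|\le C\times\begin{cases}(r/\Delta)\log n&\text{in (N)},\\ \Lambda r/\Delta&\text{in (B) and (P)},\\ \min\{(r/\Delta)\log n,\ \Lambda\}&\text{in (G)}.\end{cases}$$

These lemmas suggest the exponents. Let $d_k$ be the typical spacing at the $k$th observation from the zero. Among $k$ spacings, the smallest has relative size about $1/k$, and the corresponding pair contributes $k^2/n$ to the error. Least squares follows such a pair as long as $\kappa d_k^2\gtrsim1$. The gamma likelihood penalizes a steep line exponentially at distant observations, and follows the pair only if $\kappa d_k^2\gtrsim k$. Zero responses need no close pair and contribute $(\kappa d_1^2)^2/n$. Balancing each contribution against $\kappa^{-2}$ gives the first three rows of Table 1.

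## 4 Extension to positive design densities

Even for the uniform design, the pointwise condition $n\kappa^{-1/2}\to\infty$ does not control the integrated error. For normal responses the boundary can be located exactly.

**Theorem 2.** *Consider model (N), with $g$ twice continuously differentiable, $f$ continuous and $f_0=\min f>0$. Let $\kappa=\kappa_n\to\infty$ be deterministic. Then, in probability,*
$$R_g(\kappa)\to\begin{cases}0&\text{if }\limsup\,\kappa n^{-2}\log n<32f_0^2,\\ \infty&\text{if }\liminf\,\kappa n^{-2}\log n>32f_0^2.\end{cases}$$

The proof is given in Appendix E. The transition occurs at $nh\asymp(\log n)^{1/2}$. This lies strictly between the scales $nh\asymp1$ and $nh\asymp\log n$ that are familiar from pointwise and uniform consistency.

## 5 Discussion

For the estimator studied here, positivity of the design density can be relaxed up to a zero of order $\gamma^*$ without changing the exponent $4/5$. Beyond that order, no choice of a global concentration above $\kappa_0$ recovers it, although truncation does. The ranking of the likelihoods also depends on the scale. The gamma fit is the most stable on the link scale and among the least stable on the mean scale. The reverse holds for the Bernoulli fit.

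The results concern degree one and the von Mises kernel, and the powers of $\log n$ have not been optimized. Higher degrees, other kernel tails and location-dependent concentrations are not covered. We have not determined the behaviour at the threshold in Theorem 2, or its analogue for the other likelihoods.

## Appendix A. Preliminary results

**Probability of $\mathcal E$.** Given the design, the $\xi_i$ are independent, centred and uniformly subexponential. In model (G), $\mathbb P(Y\le y)\le Cy^\alpha$, where $\alpha$ is the shape. These facts give E1. Bernstein's inequality, applied to the at most $n^2$ nonempty index sets cut out by arcs, gives E2. For E3 and E4, apply Chernoff's and Hoeffding's bounds to the arcs whose endpoints are $j/n$-quantiles of $F$. Any other arc is approximated by these, from inside and outside, to within probability $2/n$. Hence $\mathbb P(\mathcal E)\to1$.

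**Existence.** We use the usual overlap argument (Albert and Anderson, 1984). Split the circle into three arcs of probability $1/3$. A nonzero function $\beta_0+\beta_1\sin(\cdot-\theta)$ has at most two zeros, so it has a constant strict sign on one of these arcs. By E3, some observation in that arc has a log-likelihood tending to $-\infty$ along the ray through $(\beta_0,\beta_1)$. Every term of (1) is bounded above. Thus (1) is strictly concave and tends to $-\infty$ along every ray, and it has a unique maximizer.

Writing $\eta_i=\hat\beta_0+\hat\beta_1s_i$, the score equations are
$$\sum_iw_i\,v(s_i)\,l'(\eta_i,Y_i)=0\quad\text{for every affine function }v.\tag{2}$$
We also use the decomposition
$$l'(\eta,Y_i)=l'(\eta,\mu(\Theta_i))+\chi(\eta)\xi_i,\tag{3}$$
where $\chi(\eta)=e^{-\eta}$ in model (G) and $\chi\equiv1$ otherwise.

**Lemma 4.** *Let $\tilde w\le C$ be the exponential of a trigonometric polynomial of degree at most one, and put $\tilde w_i=\tilde w(\Theta_i)$. Let $\phi_i=\phi(s_i)$, where $\phi$ is monotone and $|\phi|\le n$ on $[-1,1]$. On $\mathcal E$,*
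$$\Big|\sum_i\tilde w_i\phi_i\xi_i\Big|\le C(1+W)\log^2n,\qquad W^2=\sum_i\tilde w_i\phi_i^2.$$

*Proof.* The sets $\{\tilde w>x\}$ and $A_y^\pm=\{\pm\phi(\sin(\cdot-\theta))>y\}$ are arcs, and two arcs intersect in at most two arcs. By E2 and the Cauchy–Schwarz inequality,
$$\Big|\sum_{\Theta_i\in A_y^\pm}\tilde w_i\xi_i\Big|\le C\log n\int_0^C\nu\big(A_y^\pm\cap\{\tilde w>x\}\big)^{1/2}dx\le C\log n\Big(\sum_{\Theta_i\in A_y^\pm}\tilde w_i\Big)^{1/2}.$$
The last square root is at most $\min(Cn^{1/2},W/y)$. Integrate over $0<y<n$, splitting the integral at $n^{-1/2}$. ∎

**Lemma 5.** *Let $A_j$ be disjoint arcs with $\max_jF(A_j)\to0$. Let $E_j$ be the event that $A_j$ contains exactly two observations and that they form a prescribed configuration. If $\sum_j\mathbb P(E_j)\to\infty$, then some $E_j$ occurs with high probability.*

*Proof.* We have $\mathbb P(E_j)=\binom n2\pi_j\{1-F(A_j)\}^{n-2}$, where $\pi_j$ is the probability that two given observations form the configuration in $A_j$. For $j\ne k$,
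$$\mathbb P(E_j\cap E_k)=\binom n2\binom{n-2}2\pi_j\pi_k\{1-F(A_j)-F(A_k)\}^{n-4}\le\{1+o(1)\}\mathbb P(E_j)\mathbb P(E_k).$$
Apply Chebyshev's inequality to the number of events that occur. ∎

## Appendix B. Proof of Proposition 1

Put
$$\nu_*(\theta)=\min\{\nu([\theta-h,\theta]),\,\nu([\theta,\theta+h])\},\qquad U(\theta)=\sum_iw_iu_i^4.$$
We first show that, on $\mathcal E$ and for all $\theta$ and $\kappa\ge1$,
$$\nu_*(\theta)\min\{(\hat g_\kappa(\theta)-g(\theta))^2,1\}\le C\{1+U(\theta)\}\log^6n.\tag{4}$$

Let $\bar g_i=g(\theta)+g'(\theta)s_i$, so that $|\bar g_i-g(\Theta_i)|\le Cu_i^2$. Set $v_i=\eta_i-\bar g_i$. Let $t_i$ and $\tilde v_i$ be the truncations of $v_i$ at $\pm1$ and $\pm b$, where $b$ is a large multiple of $\log n$. Write $V^2=\sum_iw_it_i^2$.

If $|v_i|>b$, then E1 shows that either $v_il'(\eta_i,Y_i)\le0$ or $|l'(\eta_i,Y_i)|\le Ce^{-|v_i|}$. Since $l'$ decreases in $\eta$, it follows for every $i$ that
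$$v_il'(\eta_i,Y_i)\le\tilde v_il'(\eta_i,Y_i)+n^{-1}\le\tilde v_il'(\bar g_i+t_i,Y_i)+n^{-1}.$$
By (2) and (3),
$$0\le1+\sum_iw_i\tilde v_i\,l'(\bar g_i+t_i,\mu(\Theta_i))+\sum_i\{w_i\chi(\bar g_i)\}\{\tilde v_i\chi(t_i)\}\xi_i.$$

In the first sum, the score equals $-J_i\{t_i+\bar g_i-g(\Theta_i)\}$ with $c\le J_i\le C$. Also $\tilde v_it_i\ge t_i^2$ and $|\tilde v_i|\le b|t_i|$. This sum is therefore at most $-cV^2+CbVU^{1/2}$.

In the second sum, $\tilde v_i\chi(t_i)$ is a nondecreasing function of $v_i$, because $ve^{-v}$ increases on $[-1,1]$. Lemma 4 bounds this sum by $C(1+bV)\log^2n$. Solving the resulting quadratic inequality gives $V^2\le C(1+U)\log^6n$.

The $v_i$ are values of an affine function of $s$ that equals $\hat g_\kappa(\theta)-g(\theta)$ at $s=0$. On one side of $0$, its modulus is at least its modulus at $0$. Since $w_i\ge e^{-1/2}$ when $|u_i|\le h$, (4) follows.

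Now partition the circle into $\lceil2\pi/h\rceil$ equal arcs $I_j$, and let $U_j=\sup_{I_j}U$. The Gaussian bound on the weights gives $\sum_jU_j\le Cnh^4$. A point $\theta\in I_j$ divides $I_j$ into two arcs; let $p(\theta)$ be the smaller of their probabilities. Then
$$\min\{(\hat g_\kappa(\theta)-g(\theta))^2,1\}\le\frac{C(1+U_j)\log^6n}{1+np(\theta)}.$$
This follows from (4) and E3 if $np(\theta)\ge\log^2n$, and is trivial otherwise. Finally, $\int_{I_j}(1+np)^{-1}dF\le2n^{-1}\log(1+n)$. Summing over $j$ proves the proposition. ∎

## Appendix C. Proofs of Lemmas 1–3

### Proof of Lemma 1

Since $g$ is periodic and nonconstant, there is an arc $J$ on which both $f$ and $|g''|$ are bounded away from zero. Fix $\theta\in J$ and put $y_i=u_i/h$. For $z=(z_0,z_1)^\top$ with $|z|\le\|g''\|_\infty$, define
$$\eta_i(z)=\bar g_i+h^2z_0+hz_1s_i,\qquad S(z)=\frac1{nh^3}\sum_iw_i\,l'(\eta_i(z),Y_i)\,(1,s_i/h)^\top.$$
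Thus $S$ is a positive multiple of the gradient of (1) in $z$. Below, $o(1)$ denotes a term that is uniformly small when $n$ and $\kappa$ are both large and $\kappa\le n^a$.

For $0\le j\le4$, the function $e^{-\kappa(1-\cos u)}(u/h)^j$ has total variation at most $C$. Hence E4 and the continuity of $f$ give
$$\frac1{nh}\sum_iw_iy_i^j=f(\theta)\int_{\mathbb R}y^je^{-y^2/2}dy+o(1).\tag{5}$$
By Lemma 4, the noise term in (3) contributes $O\{(nh^5)^{-1/2}\log^2n\}=o(1)$ to $S(z)$.

For the other term, let $I(\theta)=-l''(g(\theta),\mu(\theta))>0$. Taylor's theorem gives
$$h^{-2}l'(\eta_i(z),\mu(\Theta_i))\,(1,s_i/h)=I(\theta)\{g''(\theta)y_i^2/2-z_0-z_1y_i\}(1,y_i)+O\{(1+|y_i|^3)\,\omega(|u_i|+h)\},$$
where $\omega$ is bounded and $\omega(0+)=0$. Splitting at $|y_i|=h^{-1/2}$ and using (5) shows that the remainders contribute $o(1)$. Therefore
$$S(z)=(2\pi)^{1/2}f(\theta)I(\theta)(z^*-z)+o(1),\qquad z^*=(g''(\theta)/2,0)^\top.$$

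For large $\kappa_0$ and $n$, the gradient points inwards on the circle $|z-z^*|=|g''(\theta)|/4$. By concavity, the maximizer lies inside. Hence $|\hat g_\kappa-g|\asymp h^2$ on $J$, and likewise $|\hat\mu_\kappa-\mu|\asymp h^2$. ∎

### Proof of Lemma 2

In both parts, observations 1 and 2 lie within $3d$ of the evaluation point. Thus $w_1,w_2\ge e^{-9\kappa d^2/2}$.

(a) All other observations are at distance at least $9d$. By (2) and E1,
$$\sum_iw_i\Psi(\eta_i)=\sum_iw_iY_i\le n^2e^{-16\kappa d^2}.$$
For $i=1,2$ this gives $\Psi(\eta_i)\le n^2e^{-11\kappa d^2}$, and so $\eta_i\le-\kappa d^2$. Since $s_1\le0\le s_2$, the intercept is a convex combination of $\eta_1$ and $\eta_2$.

(b) Let $D(\eta,y)=\sup_zl(z,y)-l(\eta,y)\ge0$. Let $\eta_j^0$ be the value at $s_j$ of the line through $(s_1,z_1)$ and $(s_2,z_2)$. Comparing the maximizer with this line gives
$$D(\eta_i,Y_i)\le\sum_{j>2}\frac{w_j}{w_i}D(\eta_j^0,Y_j),\qquad i=1,2.\tag{6}$$
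We have $\delta d/2\le s_2-s_1\le2\delta d$. For $j>2$, we have $|u_j|\ge8d$ and hence $|\eta_j^0|\le C|u_j|/(\delta d)$.

In model (N), it follows that $D(\eta_j^0,Y_j)\le n^5$. In (P) and (G), E1 and $\kappa d^2\ge C_1/\delta$ give, for large $C_1$,
$$D(\eta_j^0,Y_j)\le ne^{|\eta_j^0|}\le ne^{\kappa u_j^2/30}.$$
In each case $w_jD(\eta_j^0,Y_j)\le n^5e^{-\kappa u_j^2/6}\le n^5e^{-10\kappa d^2}$. The right side of (6) is therefore at most $n^6e^{-5\kappa d^2}\le1/n$.

By strict convexity of $D$, this forces $|\eta_i-z_i|\le0.1$ for $i=1,2$. Hence $\eta_2>0$ and $\hat\beta_1\ge0.7/(2\delta d)$. Since $s_2\le-0.9d$, we obtain $\hat\beta_0=\eta_2-\hat\beta_1s_2\ge1/(4\delta)$. ∎

### Proof of Lemma 3

Set $T=C_0\log n+1$ in models (N) and (G), and $T=\Lambda$ in (B) and (P). Then $T\le\Lambda$. Call an observation *inner* if $|u_i|\le3r$. We claim that at least two inner observations have $|\eta_i|\le T$.

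Suppose not. If there is one such observation, call it *exceptional* and let $\eta_*$ be its fitted value. If there is none, put $\eta_*=0$. We apply (2) to $v(s)=\hat\beta_0+\hat\beta_1s-\eta_*$. Write $v_i=v(s_i)$ and $\|v\|=\sup_{|s|\le1}|v(s)|$.

The exceptional observation contributes zero. At every other inner observation, $v_i$ is nonzero and has the sign of $\eta_i$. Inspection of the four scores, using E1, leaves two cases:

- The observation is *saturated*: $Y_i=0$ and $\eta_i<-T$ in (B) or (P), or $Y_i=1$ and $\eta_i>T$ in (B). Then $|l'(\eta_i,Y_i)|\le e^{-\Lambda}$.
- Otherwise it is *opposed*, and $v_il'(\eta_i,Y_i)\le-|v_i|/2$.

There are at least two opposed observations within $r$ of $\theta$. In (N) and (G) this is immediate from E3, and in (P) we take observations with $Y_i=1$. In (B), E3 supplies three disjoint triples whose responses, in order of position, are $1,0,1$. Two of these triples avoid the exceptional observation. The fitted values are monotone on $[\theta-r,\theta+r]$, so neither triple can be entirely saturated.

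The $s$-values of two such opposed observations differ by at least $\Delta/2$. One of them therefore has $|v_i|\ge c\Delta\|v\|$, and its weight is at least $e^{-\Lambda/2}$.

An observation that is not inner has $w_i\le e^{-4\Lambda}$, because $1-\cos3r\ge4r^2$. For such an observation, monotonicity of the score gives
$$v_il'(\eta_i,Y_i)\le v_il'(\eta_*,Y_i)\le ne^\Lambda\|v\|.$$
Collecting the terms of (2), we obtain
$$0\le\|v\|\left(-c\Delta e^{-\Lambda/2}+ne^{-\Lambda}+n^2e^{-3\Lambda}\right).$$
This is impossible, since $\|v\|>0$, $\Delta\ge n^{-2}$ and $\Lambda\ge\log^2n$. The claim follows.

The claim gives $|\hat\beta_1|\le4T/\Delta$ and $|\hat\beta_0|\le T+3r|\hat\beta_1|\le CTr/\Delta$.

It remains to prove $|\hat\beta_0|\le C\Lambda$ in model (G). By (2), $\sum_iw_iY_ie^{-\eta_i}=\sum_iw_i\le n$. With E1, this gives $\eta_i\ge-13\Lambda$ whenever $|u_i|\le5r$. There are observations with $u_i\in[4r,5r]$ and with $u_i\in[-5r,-4r]$. Compare the one on the descending side of the fitted line with an inner observation having $|\eta_i|\le T$. This gives $-13\Lambda\le T-|\hat\beta_1|r/2$. Thus $|\hat\beta_1|\le28\Lambda/r$, and $|\hat\beta_0|\le C\Lambda$. ∎

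## Appendix D. Proof of Theorem 1

Put $q=\gamma/(1+\gamma)$ and $x_0=0$. For real $k\ge1$, define
$$x_k=(k/n)^{1/(1+\gamma)},\qquad d_k=\frac{x_k}k=\frac1{nx_k^\gamma}=d_1k^{-q},\qquad\lambda=n^{\rho/2}d_1^2.$$
For the error $R_g$, let $\tau=1/q$ in (N), $\tau=2$ in (B) and (P), and $\tau=2/(1+2q)$ in (G). The first three formulas in Table 1 solve
$$\tau\left(\frac\rho2-\frac2{1+\gamma}\right)=1-\rho.$$
They decrease in $\gamma$ and equal $4/5$ at $\gamma^*$. Hence, for $R_g$,
$$\lambda^\tau\le n^{1-\rho},\quad\text{with equality if }\gamma\ge\gamma^*.\tag{7}$$

### Statement (ii)

Here $\rho<4/5$. Lemma 1 gives the bound for $\kappa_0\le\kappa\le n^{\rho/2}\log^9n$. Every larger $\kappa$ satisfies
$$\kappa d_k^2\ge\lambda k^{-2q}\log^9n.\tag{8}$$

Let $k\to\infty$ with $k=o(n)$. The arc $[x_k,2x_k]$ contains $\lfloor k/21\rfloor$ disjoint arcs of length $20d_k$, and $f\asymp1/(nd_k)$ on it. Take $d=d_k\ge1/n$ in Lemma 2. In each of these arcs, configuration (a) has probability at least $c$, and configuration (b) has probability at least $c\delta$.

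By Lemma 5, configuration (a) occurs with high probability, and so does (b) if $k\delta\to\infty$. These events do not depend on $\kappa$. The arc on which Lemma 2 bounds the estimate has probability at least $c/n$.

*Error $R_g$ in (B) and (P).* Take $k=\log n$. By (7) and (8), $\lambda\ge1$ and $\kappa d_k^2\ge\lambda\log^7n$. Lemma 2(a) gives $R_g(\kappa)\ge c\lambda^2/n=cn^{-\rho}$.

*Error $R_g$ in (N) and (G).* Take $k=\lambda^{\tau/2}=n^{(1-\rho)/2}$ and $\delta=(\log n)/k$. The right side of (8) equals $\log^9n$ in (N) and $k\log^9n$ in (G). Lemma 2(b) gives $R_g(\kappa)\ge c/(n\delta^2)=cn^{-\rho}/\log^2n$.

*Error $R_\mu$ in (P) and (G).* Now $\lambda=1$. Take $k=\log^3n$ and $\delta=\log^{-2}n$, so that $\kappa d_k^2\ge\log^3n$. Lemma 2(b) gives $R_\mu(\kappa)\ge cn^{-1}\exp\{(\log n)^2/2\}$.

This proves (ii) and Remark 2.

### Statement (i)

Put $L=\log^7n$, so that $h=Ln^{-\rho/4}$. The bound in Proposition 1 is then $\lessapprox n^{-\rho}$. This settles $R_\mu$ in model (B), where $|\hat\mu_\kappa-\mu|\le\min\{|\hat g_\kappa-g|,1\}$.

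*The dense region.* Define
$$m(\theta)=nh\max(|\theta|,h)^\gamma,\qquad\mathcal S=\{\theta:m(\theta)<L\}.$$
For $\theta\notin\mathcal S$, C2 and E3 give $\nu_*(\theta)\ge cm(\theta)$. They also show that at most $Cj^{1+\gamma}m(\theta)$ observations lie within $jh$ of $\theta$, for $j\ge1$. Hence $U(\theta)\le Ch^4m(\theta)$, and (4) gives
$$\min\{(\hat g_\kappa(\theta)-g(\theta))^2,1\}\le C(L^{-1}+h^4)\log^6n<1.$$
Thus $|\hat g_\kappa-g|<1$ outside $\mathcal S$. By Proposition 1, this region contributes $\lessapprox n^{-\rho}$ to either error.

If $\rho\le4/(1+\gamma)$, then $nh^{1+\gamma}\ge L$ and $\mathcal S$ is empty. This settles $R_\mu$ in (P) and (G). It remains to treat $R_g$ when $\rho>4/(1+\gamma)$. In that case $\lambda>1$, $\gamma>4$ and $2q>1$.

*The sparse region.* Put $M=\lambda^{1/(2q)}$, so that $d_M=n^{-\rho/4}$. Then $\mathcal S\subset[-x_M,x_M]$ and $M=x_M/d_M\le n^{1/5}$. Cover $\mathcal S$ by the cells
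$$\mathcal C_k=\{x_{k-1}\le|\theta|\le x_k\},\qquad k=1,\dots,K=\lceil M\rceil.$$
Each has probability at most $C/n$. With $H_k=\sup_{\mathcal C_k}|\hat g_\kappa|$, we have
$$\int_{\mathcal S}(\hat g_\kappa-g)^2f\le Cn^{-4/5}+\frac Cn\sum_{k\le K}H_k^2.$$
By (7), it suffices to show that $\sum_kH_k^2\lessapprox\lambda^\tau$ with high probability.

Let $r_k=L^2d_k$. These radii tend to zero uniformly, and $\kappa r_k^2=L^2\lambda k^{-2q}\ge L^2/4$. For $\theta\in\mathcal C_k$ we have $\max(|\theta|,r_k)\ge x_k/2$. By C2, every arc $A\subset[\theta-5r_k,\theta+5r_k]$ of length $r_k/10$ therefore satisfies $nF(A)\ge cnr_kx_k^\gamma=cL^2$.

Let $\Delta_k$ be the smallest distance between design points in the $3r_k$-neighbourhood of $\mathcal C_k$, with $\Delta_k=\infty$ if there are fewer than two. This neighbourhood has length at most $Cr_k$, and $f\le CL^{2\gamma}/(nd_k)$ on it. A union bound over pairs gives
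$$\mathbb P(d_k/\Delta_k>y)\le CL^{4\gamma+2}/y,\qquad y>0.$$
Hence, with high probability, $d_k/\Delta_k\le n$ and $\Delta_k\ge n^{-2}$ for all $k\le K$. The variables $Z_k=\min(d_k/\Delta_k,n)$ satisfy
$$\mathbb EZ_k\lessapprox1,\qquad\mathbb E\min(Z_k,y)^2\lessapprox y\quad(y>0).\tag{9}$$

We now apply Lemma 3, followed by (9) and Markov's inequality with an additional factor $\log n$.

- In (N), $H_k\lessapprox Z_k$. Thus $\sum H_k^2\le(\sum H_k)^2\lessapprox M^2=\lambda^\tau$.
- In (B) and (P), $H_k\lessapprox\lambda k^{-2q}Z_k$. Since $2q>1$, we get $\sum H_k^2\le(\sum H_k)^2\lessapprox\lambda^2=\lambda^\tau$.
- In (G), $H_k\lessapprox\min(Z_k,\lambda k^{-2q})$. Splitting at $k_*=\lambda^{1/(1+2q)}$ gives
$$\sum H_k^2\le\Big(\sum_{k\le k_*}H_k\Big)^2+\sum_{k>k_*}H_k^2\lessapprox k_*^2+\lambda k_*^{1-2q}=2\lambda^\tau.$$

This completes the proof. ∎

## Appendix E. Proof of Theorem 2

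Write $m=nh$, so that $\kappa n^{-2}\log n=m^{-2}\log n$.

### Above the threshold

Choose $f_1>f_0$ close to $f_0$, and a small $\epsilon>0$. Put $t=(1/2-3\epsilon)(\log n)/(2f_1)$. The choices can be made so that, for large $n$,
$$\frac{(t-4)^2}{2m^2}\ge(1+4\epsilon)\log n.$$
An arc on which $f\le f_1$ contains at least $cn/\log n$ disjoint arcs $[x-t/n,x+t/n]$. In each, require exactly two observations, with positions and responses as in Lemma 2(b), where $d=1/n$ and $\delta=n^{-1/2-\epsilon}$. This event has probability at least $c\delta e^{-2f_1t}=cn^{-1+2\epsilon}$. By Lemma 5, it occurs in some arc with high probability.

Work on $\mathcal E$, take $\theta\in[\Theta_2+d,\Theta_2+2d]$, and consider (6). There are $O(\log^2n)$ indices $j>2$ with $|u_j|\le n^{-1}\log^2n$. Each has $|u_j|\ge(t-2)/n$, and therefore
$$w_j/w_i\le e^{-(t-4)^2/(2m^2)}\le n^{-1-4\epsilon},\qquad D(\eta_j^0,Y_j)\lessapprox\delta^{-2}=n^{1+2\epsilon}.$$
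Since $m^2\le C\log n$, the remaining indices have $w_j/w_i\le e^{-c\log^3n}$, while $D(\eta_j^0,Y_j)\le n^5$.

The right side of (6) thus tends to zero uniformly. The last paragraph of the proof of Lemma 2 gives $\hat g_\kappa(\theta)\ge1/(4\delta)$. Hence $R_g(\kappa)\ge c/(n\delta^2)=cn^{2\epsilon}\to\infty$.

### Below the threshold

Choose $\epsilon\in(0,1)$ such that, for large $n$,
$$32f_0^2m^2\ge(1+\epsilon)^2\log n.\tag{10}$$
Let $\mathcal B=\{\theta:\nu_*(\theta)<f_0m/2\}$. Chernoff's bound gives $\mathbb P(\theta\in\mathcal B)\le2e^{-f_0m/8}$.

The estimator has the form $\sum_ia_iY_i$, and weighted least squares gives
$$\sum_i\frac{a_i^2}{w_i}=\sup_{v\ne0\text{ affine}}\frac{v(0)^2}{\sum_iw_iv(s_i)^2}\le\frac{e^{1/2}}{\nu_*(\theta)}.$$
Since $w_i\le1$ and $|\bar g_i-g(\Theta_i)|\le Cu_i^2$, its conditional mean squared error is at most $C\{1+U(\theta)\}/\nu_*(\theta)$. Also $\mathbb EU(\theta)\le Cmh^4$. The expected contribution of $\mathbb T\setminus\mathcal B$ to $R_g$ is therefore $O(m^{-1}+h^4)=o(1)$.

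If $m\ge\log^3n$, then $\mathcal B$ is empty on $\mathcal E$. We may thus assume $m<\log^3n$.

Number the observations by increasing distance from $\theta$. Let $\Delta=|\Theta_1-\Theta_2|$, let $j$ be the first index with $|\Theta_j-\Theta_1|>1/n$, and put
$$H(\theta)=\min\{(n\Delta)^{-1},\ e^{\kappa u_j^2/4}\}.$$
On $\mathcal E$ we have $|u_j|\le Cn^{-1}\log^2n$. Only $O(\log^5n)$ observations lie within $n^{-1}\log^5n$ of $\theta$, and all others have $w_i/w_2\le e^{-c\log^4n}$. Hence $\sum_{i<k}w_iw_k\lessapprox w_1w_2$, and the weighted mean $\bar s$ of the $s_i$ satisfies $|\bar s|\lessapprox1/n$.

The pairwise formula for a least squares slope and the Cauchy–Schwarz inequality give
$$\hat\beta_1^2\le\frac{\sum_{i<k}w_iw_k(Y_i-Y_k)^2}{\sum_{i<k}w_iw_k(s_i-s_k)^2}\lessapprox\frac{w_2}{\max(w_2\Delta^2,\,w_jn^{-2})}\le n^2H(\theta)^2.$$
Since $\hat\beta_0=\bar Y-\hat\beta_1\bar s$, where $\bar Y$ is the weighted mean response, we obtain $|\hat g_\kappa(\theta)|\lessapprox1+H(\theta)$.

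Fix an arc $I$ of length $1/n$, and let $e\le y\le n^{1/2}$. Suppose that $\mathcal E$ holds and $\sup_IH>y$. Then two observations within $Cn^{-1}\log^2n$ of $I$ are less than $1/(ny)$ apart. Moreover, $|u_j|>2m(\log y)^{1/2}/n$. The remaining observations therefore avoid a set, determined by $I$ and this ordered pair, of length at least $\{4m(\log y)^{1/2}-3\}/n$. A union bound over ordered pairs gives
$$\mathbb P\big(\mathcal E,\ \sup_IH>y\big)\lessapprox y^{-1}\exp\{-4f_0m(\log y)^{1/2}\}\le y^{-2-\epsilon},$$
where the last step uses (10) and $\log y\le(\log n)/2$.

Cover the circle by $O(n)$ such arcs and take $y=n^{1/2}$. This shows that $\mathcal E'=\mathcal E\cap\{\sup H\le n^{1/2}\}$ has probability tending to one. Integrating the tail bound gives
$$\mathbb E\big[\{1+H(\theta)\}^{2+\epsilon/2}\mathbf 1_{\mathcal E'}\big]\lessapprox1$$
uniformly in $\theta$. By Hölder's inequality and (10),
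$$\mathbb E\Big[\mathbf 1_{\mathcal E'}\int_{\mathcal B}(\hat g_\kappa-g)^2f\Big]\le Ce^{-cm}\log^Cn\le Ce^{-c(\log n)^{1/2}}\log^Cn\to0.$$
Thus $R_g(\kappa)\to0$ in probability. ∎
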